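# The Computational Limits of Learning Adaptive Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive random features approximate a kernel matrix by fitting the frequencies and nonnegative weights of a Fourier feature map to the data. Fitted features can be far more accurate than sampled ones, but they are found by local search. This leaves a basic question: *if $r$ features with weights summing to one attain mean squared error $\varepsilon$, what error can an efficient algorithm guarantee with $R$ features?* We answer it up to constant factors for the Gaussian kernel on worst-case data, assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$, when $\varepsilon=r^{-a}$ and $R=r^b$ for fixed $a,b\ge1$ with $b\neq2$. For $b<2$ the answer is $\Theta(1/R)$, the error of Monte Carlo sampling. This lower bound persists when the optimal error is exponentially small in the number of points. For $b>2$ the answer is $\Theta(\sqrt{r\varepsilon}/R)$. The construction also applies to nonnegative cubature rules that reproduce the $L^2$ norm of trigonometric polynomials with $N$ given frequencies. The smallest such rule has between $N$ and $N^2$ nodes, and under the same assumption its size cannot be efficiently approximated within $N^{1-\delta}$ for any fixed $\delta>0$.

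## Introduction

Random Fourier features (Rahimi and Recht 2008) approximate a shift-invariant kernel by an average of $R$ cosines. Their mean squared error is at most $1/R$ on every dataset, and they are drawn without looking at the data. Much later work uses the data to do better, by changing the sampling density (Bach 2017; Avron et al. 2017), fitting the weights (Chang et al. 2017), or compressing a large pool of features (Agrawal et al. 2019).

Li, Zhang, Wang, and Kumar (2019) optimize frequencies and weights together, minimizing what they call the empirical kernel approximation loss (EKAL). They prove that the loss on a set of landmarks is uniformly close to the loss on the whole dataset, and they report substantial gains from alternating minimization. Their bounds do not say how small a loss this procedure, or any efficient procedure, will reach.

The lower bounds that we know of do not settle this. Avron et al. (2017) treat independently sampled features. Dai et al. (2019), in the language of cubature, give sets of $N$ integer points that need order $N^2$ frequencies for an exact representation. On those sets a small exact solution does not exist, whereas our question is whether a solution that exists can be found. Hardness results for sparse approximation (Foster, Karloff, and Thaler 2015) let an adversary design the dictionary and the target. Here the dictionary contains all cosines and the target is a fixed kernel. Bullins, Zhang, and Zhang (2018) note the difficulty of optimizing one frequency for labeled data, and Song, Zadik, and Bruna (2021) prove cryptographic hardness of learning one cosine from noisy labels. EKAL has no labels, and to our knowledge no hardness result was known for it.

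In this paper, we determine what polynomial time can achieve for the Gaussian kernel. Suppose that $r$ features with weights in the simplex have loss at most $\varepsilon=r^{-a}$, and that the algorithm may return $R=r^b$ features with nonnegative weights, for fixed $a,b\ge1$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the best worst-case guarantee is as follows.

| Feature budget | Best guarantee | Attained by |
|---|---|---|
| $b<2$ | $\Theta(1/R)$ | Monte Carlo sampling |
| $b>2$ | $\Theta(\sqrt{r\varepsilon}/R)$ | Sampling a pool and reweighting it |

Thus, with a subquadratic budget, looking at the data improves the guarantee by at most a constant factor. With a larger budget the data help, but optimizing the frequencies adds at most a constant factor to what reweighting already guarantees. These are worst-case statements. Our hard datasets consist of well-separated clusters, so they do not contradict the gains observed on benchmarks.

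The contributions are the following. (1) Under randomized reductions, it is NP-hard to tell whether $N^{1+\delta}$ features fit $N$ points with loss $2^{-N}$, or whether even $N^{2-\delta}$ features cannot beat the Monte Carlo rate. (2) For every polynomial budget, a guarantee of $o(\sqrt{r\varepsilon}/R)$ is equally hard. A matching algorithm exists for $R\ge16r^2$; it adapts known quadrature techniques. (3) The minimum size of an exact nonnegative cubature rule is hard to approximate within almost the trivial ratio.

## Fourier Features and Their Loss

### Sampled and Optimized Features

Let $k(\mathbf x)=e^{-\|\mathbf x\|^2/2}$, with the bandwidth absorbed into the data. A dataset is a list $X=(\mathbf x_1,\dots,\mathbf x_N)$ of rational points in $\mathbb R^d$, with repetitions allowed. A map with $r$ features defines the approximate kernel and loss

$$f(\mathbf x)=\sum_{j=1}^r p_j\cos(\mathbf w_j^\top\mathbf x),\qquad L(f)=\frac1{N^2}\sum_{s,s'=1}^N\big(f(\mathbf x_s-\mathbf x_{s'})-k(\mathbf x_s-\mathbf x_{s'})\big)^2 .$$

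Let $\mathcal F_r^+$ contain all such $f$ with $\mathbf w_j\in\mathbb R^d$ and $p_j\ge0$. Let $\mathcal F_r\subset\mathcal F_r^+$ contain those with $\sum_jp_j=1$, the normalization used in the analysis of Li et al. (2019). Define

$$\mathrm{OPT}_r=\inf_{f\in\mathcal F_r}L(f),\qquad \mathrm{OPT}_r^+=\inf_{f\in\mathcal F_r^+}L(f).$$

All the good features that we construct lie in the smaller class, and all our lower bounds hold for the larger one.

For $\mathbf w\sim\mathcal N(\mathbf 0,\mathbf I)$, the variable $\cos(\mathbf w^\top\mathbf x)$ has mean $k(\mathbf x)$ and variance at most one. Hence $R$ independent frequencies with equal weights give

$$\mathbb E\,L(f)\le 1/R. \tag{1}$$

We will also use two elementary facts. Every $f\in\mathcal F_R^+$ is a sum of $2R$ complex exponentials with coefficients $c_j\ge0$, so

$$\|\mathbf c\|_2^2\ge f(\mathbf 0)^2/(2R). \tag{2}$$

For $A,B>0$ and real $y$,

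$$(1-y)^2/A+y^2/B\ge 1/(A+B). \tag{3}$$

### From Integer Points to the Gaussian Kernel

Our constructions produce a list $Y$ of points in $\mathbb Z^d$. Let $L_0$ be the loss on $Y$ when $k$ is replaced by the indicator $1[\mathbf x=\mathbf 0]$. Let $\mathrm{opt}_r$ and $\mathrm{opt}_r^+$ be the corresponding optima.

Given $0<\kappa<1$, choose a positive integer $\Delta$ with $e^{-\Delta^2/2}\le\kappa/2$. Let $\rho\ge1$ bound the $\ell_1$ diameter of $Y$, choose an integer $H\ge4\pi\rho/\kappa$, and put $\iota(\mathbf y)=\sum_{q=1}^dH^qy_q$.

**Claim 1.** *Let $X$ be either $\Delta Y$ or the one-dimensional dataset $\Delta\,\iota(Y)$. Then, for every $r$,*

$$\sqrt{\mathrm{OPT}_r}\le\sqrt{\mathrm{opt}_r}+\kappa,\qquad \sqrt{\mathrm{OPT}_r^+}\ge\sqrt{\mathrm{opt}_r^+}-\kappa .$$

*Proof.* Since $H>\rho$, the map $\iota$ keeps distinct points of $Y$ distinct. In both cases, every entry of the Gaussian kernel matrix is therefore within $\kappa/2$ of the indicator matrix. Both feature classes are closed under rescaling, and $\sqrt L$ is a norm of $f-k$. This settles $X=\Delta Y$.

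A scalar frequency $\theta$ on $\iota(Y)$ acts as the frequency $(\theta H^q)_q$ on $Y$, which gives the second inequality. For the first, take $\mathbf w\in[0,2\pi)^d$ and set $n_q=\lfloor Hw_q/2\pi\rfloor$ and $\theta=2\pi\sum_qn_qH^{-q-1}$. Both $w_q/2\pi$ and the fractional part of $\theta H^q/2\pi$ lie in $[n_q/H,(n_q+1)/H)$. So on every difference $\mathbf y$ of two points of $Y$,

$$|\cos(\theta\,\iota(\mathbf y))-\cos(\mathbf w^\top\mathbf y)|\le2\pi\rho/H\le\kappa/2 .$$

Apply this to each frequency of a member of $\mathcal F_r$. □

Our hardness results for EKAL therefore hold in high dimension with polynomially bounded integer coordinates. They also hold in dimension one, with integers of polynomially many bits.

## Learning with a Quadratic Budget

### Iterative Algorithm

Let $\mathbf K=\frac1N[k(\mathbf x_s-\mathbf x_{s'})]_{s,s'}$. Let the columns of $\mathbf U$ be its $\min(2r,N)$ leading orthonormal eigenvectors. For a frequency $\mathbf w_j$, define

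$$\mathbf M_j=\tfrac1N\big[\cos(\mathbf w_j^\top(\mathbf x_s-\mathbf x_{s'}))\big]_{s,s'},\qquad \mathbf C_j=\mathbf U^\top\mathbf M_j\mathbf U,\qquad \mathbf V_j=\mathbf M_j-\mathbf U\mathbf C_j\mathbf U^\top .$$

Then $L(f)=\|\sum_jp_j\mathbf M_j-\mathbf K\|_{\mathrm F}^2$. The algorithm thins a pool of $M$ frequencies while preserving $\sum_jp_j\mathbf C_j$. With $h=2/R$ and $v_j=\|\mathbf V_j\|_{\mathrm F}^2+1/M$, it controls the remaining error through

$$\Psi(\mathbf p)=\Big\|\sum_j\big(p_j-\tfrac1M\big)\mathbf V_j\Big\|_{\mathrm F}^2+2\sum_jv_jp_j(h-p_j).$$

**Algorithm 1** Reweighting a Pool of Fourier Features

> **Input:** $X$, $r$, budget $R\ge16r^2$, pool size $M\ge R$
>
> 1. Draw $\mathbf w_1,\dots,\mathbf w_M$ independently from $\mathcal N(\mathbf 0,\mathbf I)$, and set all $p_j=1/M$.
> 2. While $A=\{j:0<p_j<h\}$ has at least $R/2$ elements:
>    - Find $\mathbf y\ne\mathbf 0$ supported on $A$ with $\sum_jy_j=0$, $\sum_jy_j\mathbf C_j=\mathbf 0$, and $\|\sum_jy_j\mathbf V_j\|_{\mathrm F}^2\le2\sum_jv_jy_j^2$.
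>    - Move $\mathbf p$ to the endpoint of $(\mathbf p+\mathbb R\mathbf y)\cap[0,h]^M$ with smaller $\Psi$.
> 3. **Output** the pairs $(\mathbf w_j,p_j)$ with $p_j>0$.

### Approximation Guarantee

**Proposition 1.** *For $M\ge R\ge16r^2$, Algorithm 1 runs in time polynomial in $M$ and the size of $X$. It returns $f\in\mathcal F_R$ with*

$$\mathbb E\,L(f)\le\frac{23\sqrt{r\,\mathrm{OPT}_r}}{R}+\frac3M .$$

*Proof.* We first show that $\mathbf y$ exists. There are at most $r(2r+1)+1\le4r^2\le|A|/2$ linear constraints, so their solution space has dimension at least $|A|/2$. Equip $\mathbb R^A$ with the squared norm $\sum_jv_jy_j^2$. The positive semidefinite form $\|\sum_jy_j\mathbf V_j\|_{\mathrm F}^2$ then has trace $\sum_{j\in A}\|\mathbf V_j\|_{\mathrm F}^2/v_j\le|A|$. Hence any orthogonal basis of the solution space contains a vector with Rayleigh quotient at most $2$.

The function $\Psi$ is concave along $\mathbf y$, so it never increases. Each step removes an index from $A$, so there are at most $M$ steps. At the end, fewer than $R/2$ weights lie in $(0,h)$. At most $R/2$ weights equal $h$, because the weights sum to one. Thus $f\in\mathcal F_R$. Since $\sum_jp_j\mathbf C_j$ is unchanged,

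$$\Big\|\sum_j\big(p_j-\tfrac1M\big)\mathbf M_j\Big\|_{\mathrm F}^2\le\Psi(\mathbf p)\le\frac{2h}{M}\sum_jv_j .$$

Put $\boldsymbol\Pi=\mathbf U\mathbf U^\top$ and $\tau=1-\operatorname{tr}(\boldsymbol\Pi\mathbf K)$. The unit vector $\boldsymbol\phi=N^{-1/2}(e^{i\mathbf w_j^\top\mathbf x_s})_s$ satisfies $\mathbf M_j=\operatorname{Re}\boldsymbol\phi\boldsymbol\phi^*$. Therefore

$$\|\mathbf V_j\|_{\mathrm F}^2\le\|\boldsymbol\phi\boldsymbol\phi^*-\boldsymbol\Pi\boldsymbol\phi\boldsymbol\phi^*\boldsymbol\Pi\|_{\mathrm F}^2=1-\|\boldsymbol\Pi\boldsymbol\phi\|^4\le2(1-\|\boldsymbol\Pi\boldsymbol\phi\|^2),$$

and the right side has mean $2\tau$. Applying (1) to the pool gives

$$\mathbb E\,L(f)\le4h\Big(2\tau+\frac1M\Big)+\frac2M\le\frac{16\tau}R+\frac{5}{2M}.$$

It remains to bound $\tau$. For $f'\in\mathcal F_r$, the matrix $\mathbf F=\frac1N[f'(\mathbf x_s-\mathbf x_{s'})]_{s,s'}$ has trace one and rank at most $2r$. If $\boldsymbol\Pi'$ projects onto its range, then

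$$\tau\le1-\operatorname{tr}(\boldsymbol\Pi'\mathbf K)=\operatorname{tr}\big(\boldsymbol\Pi'(\mathbf F-\mathbf K)\big)\le\sqrt{2r\,L(f')}.$$

Take the infimum over $f'$ and use $16\sqrt2<23$. □

Finite precision suffices. Computing $\mathbf w_j$, $\mathbf M_j$ and $\mathbf U$ to polynomially many bits costs less than the spare $1/(2M)$. The loop then uses only rational arithmetic. Each direction $\mathbf y$ depends on $\mathbf p$ only through $A$, so each step adds polynomially many bits to the common denominator of $\mathbf p$.

Compressing a sample while integrating a leading subspace exactly is the approach of Hayakawa, Oberhauser, and Lyons (2022). Neumayer, Schäfer, and Ullrich (2026) obtain positive quadrature rules whose squared error is an eigenvalue tail divided by the number of nodes. Our loop is a second-moment version of the sub-isotropic rounding of Bansal (2019). What is new is that the resulting guarantee cannot be improved in polynomial time, as we show next.

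## Hardness Analysis

We reduce from satisfiability of a 3-CNF formula $\Phi$, whose length is denoted by $|\Phi|$. Throughout, $c_0=10^{-4}$. Random choices from finite sets are treated as exact, since simulating them with fair coins has a negligible effect.

We use the following form of the PCP and parallel repetition theorems (Arora et al. 1998; Raz 1998).

**Label Cover.** *For every fixed $\gamma>0$, there is a finite alphabet $\Sigma$ and a polynomial-time map from $\Phi$ to a bipartite graph $(U,V,E)$ with a function $\pi_e:\Sigma\to\Sigma$ on each edge. A labeling of the vertices satisfies $e=(u,v)$ if $\pi_e$ sends the label of $v$ to the label of $u$. If $\Phi$ is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a $\gamma$ fraction of the edges.*

### A Test for Arbitrary Real Frequencies

Features with nonnegative weights can cancel one another only through negative correlations. We construct a distribution on which exact cancellation is possible if $\Phi$ is satisfiable, and on which no two frequencies have a noticeable negative correlation otherwise. We identify $t\times d_0$ matrices with vectors of length $td_0$.

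**Claim 2.** *Fix $\gamma=2^{-\nu}$ with $\nu$ a positive integer. There is $d_0=\mathrm{poly}(|\Phi|)$ and, for every $t\ge1$, a distribution $\mathcal D_t$ on nonzero matrices $\mathbf z\in\{0,\pm1\}^{t\times d_0}$ with $\|\mathbf z\|_1\le4t$. It can be sampled in time $\mathrm{poly}(|\Phi|,t)$ and has the following properties.*

*(a) If $\Phi$ is satisfiable, there is $\boldsymbol\lambda\in\mathbb Z^{d_0}$ whose inner product with every nonzero row of every $\mathbf z$ in the support is nonzero modulo $5$.*

*(b) If $\Phi$ is unsatisfiable, then $\mathbb E\cos(\mathbf w^\top\mathbf z)\ge-2\gamma^t$ for all $\mathbf w\in\mathbb R^{td_0}$.*

*Proof.* Index the coordinates by $(U\cup V)\times\mathbb Z_5^\Sigma$. Choose independently a uniform edge $(u,v)$, with function $\pi$, and uniform $\mathbf a,\mathbf a',\mathbf h\in\mathbb Z_5^\Sigma$. Let $\boldsymbol\xi\in\mathbb Z_5^\Sigma$ have independent entries equal to $1,2,3$ with probabilities $\frac14,\frac12,\frac14$. In terms of coordinate vectors, put

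$$\mathbf y=\mathbf e_{u,\mathbf a}-\mathbf e_{u,\mathbf a+\mathbf h}+\mathbf e_{v,\mathbf a'+\mathbf h\circ\pi+\boldsymbol\xi}-\mathbf e_{v,\mathbf a'} .$$

This vector is never zero. Its first two terms cancel only if $\mathbf h=\mathbf 0$, and then its last two do not.

Suppose a labeling $\sigma$ satisfies every edge. For each vertex $x$, let $\lambda_{x,\mathbf a}=a_{\sigma(x)}\in\{0,\dots,4\}$. Then

$$\boldsymbol\lambda^\top\mathbf y\equiv-h_{\sigma(u)}+h_{\pi(\sigma(v))}+\xi_{\sigma(v)}\equiv\xi_{\sigma(v)}\not\equiv0\pmod5 .$$

Now suppose $\Phi$ is unsatisfiable, and fix $\mathbf w\in\mathbb R^{d_0}$. Let $\omega=e^{2\pi i/5}$. For each vertex $x$, expand the function $\mathbf a\mapsto e^{iw_{x,\mathbf a}}$ in the characters $\omega^{\boldsymbol\beta\cdot\mathbf a}$, and let $P_x(\boldsymbol\beta)$ be the squared modulus of the coefficient. By Parseval's identity, $P_x$ is a probability distribution.

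Define $(\pi\boldsymbol\beta)_s=\sum_{s'\in\pi^{-1}(s)}\beta_{s'}$ in $\mathbb Z_5$. Averaging over $\mathbf a,\mathbf a'$, and then over $\mathbf h,\boldsymbol\xi$, gives

$$\begin{aligned}\mathbb E\,e^{i\mathbf w^\top\mathbf y}&=\mathbb E\sum_{\boldsymbol\alpha,\boldsymbol\beta}P_u(\boldsymbol\alpha)P_v(\boldsymbol\beta)\,\omega^{(\pi\boldsymbol\beta-\boldsymbol\alpha)\cdot\mathbf h+\boldsymbol\beta\cdot\boldsymbol\xi}\\&=\mathbb E_{(u,v)}\sum_{\boldsymbol\beta}P_u(\pi\boldsymbol\beta)P_v(\boldsymbol\beta)\,\omega^{2\sum_s\beta_s}\prod_{s\in\Sigma}\Big|\frac{1+\omega^{\beta_s}}2\Big|^2 .\end{aligned}$$

If $\pi\boldsymbol\beta=\mathbf 0$, then $\sum_s\beta_s=0$ and the term is nonnegative. Otherwise, let $|\boldsymbol\beta|\ge1$ be the size of the support of $\boldsymbol\beta$. The product over $s$ is at most $(2/3)^{|\boldsymbol\beta|}\le1/|\boldsymbol\beta|$. Hence

$$\mathbb E\cos(\mathbf w^\top\mathbf y)\ge-\mathbb E_{(u,v)}\sum_{\boldsymbol\beta:\,\pi\boldsymbol\beta\ne\mathbf 0}\frac{P_u(\pi\boldsymbol\beta)P_v(\boldsymbol\beta)}{|\boldsymbol\beta|}\ge-\gamma .$$

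To see the last inequality, let each vertex $x$ independently draw a vector from $P_x$ and take a uniform label from its support. If the vector is zero, it takes any label. Suppose $v$ draws $\boldsymbol\beta$ and $u$ draws $\pi\boldsymbol\beta\ne\mathbf 0$. The label of $u$ then has a preimage in the support of $\boldsymbol\beta$, so the edge is satisfied with probability at least $1/|\boldsymbol\beta|$. The expected fraction of satisfied edges is at most $\gamma$, as required.

Finally, draw $t$ rows independently. Each is zero with probability $\gamma$, and is otherwise a copy of $\mathbf y$ with a uniform random sign. Let $\mathcal D_t$ be the law of this matrix conditioned on being nonzero. Property (a) follows from the congruence above. In case (b), the characteristic function of one row is real and at least $\gamma-(1-\gamma)\gamma\ge0$. The characteristic function of the unconditioned matrix is therefore nonnegative. Removing the atom of mass $\gamma^t$ at zero leaves one that is at least $-\gamma^t/(1-\gamma^t)\ge-2\gamma^t$. □

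The long-code test and its decoding follow Håstad (2001). Related four-query tests appear in Guruswami, Håstad, and Sudan (2002), and perfect completeness over larger alphabets is studied by Engebretsen and Holmerin (2005). Our variant uses only squared Fourier coefficients, which lets it treat all real frequencies directly. Taking a product and then subsampling, as we do next, goes back to Berman and Schnitger (1992) and was used for coloring by Feige and Kilian (1998).

### Subsampling the Test

A sample of size $m$ preserves individual correlations only to accuracy about $m^{-1/2}$, which would exclude about $\sqrt m$ features. We need to exclude almost $m$.

**Claim 3.** *Let $\mathcal D$ be a distribution on $\Omega=\{\mathbf z\in\mathbb Z^d:\|\mathbf z\|_1\le B\}$, where $B$ is a positive integer. Suppose $\mathbb E\cos(\mathbf w^\top\mathbf z)\ge-\eta_0$ for all $\mathbf w$, with $\eta_0\ge0$. Draw $\mathbf z_1,\dots,\mathbf z_m$ independently from $\mathcal D$, with $m\ge2$. With probability at least $0.9$, every finite sum $g(\mathbf z)=\sum_jc_je^{i\mathbf w_j^\top\mathbf z}$ with $c_j\ge0$ satisfies*

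$$\frac1m\sum_{\ell=1}^m|g(\mathbf z_\ell)|^2\ge\frac{\|\mathbf c\|_2^2}{50}-\eta\,g(\mathbf 0)^2, \tag{4}$$

*where $\eta=\eta_0+C\,dB\log^3(dBm)/m$ and $C$ is an absolute constant.*

*Proof.* Expanding the square gives

$$\mathbb E|g(\mathbf z)|^2=\sum_{j,j'}c_jc_{j'}\,\mathbb E\cos\big((\mathbf w_j-\mathbf w_{j'})^\top\mathbf z\big)\ge\|\mathbf c\|_2^2-\eta_0\,g(\mathbf 0)^2 . \tag{5}$$

By homogeneity, assume $g(\mathbf 0)=1$, so that $|g|\le1$. Let $J=\lceil\log_2m\rceil$, and let $\theta$ range over $2^{-1},\dots,2^{-J}$.

We first construct a net for each $\theta$. Put $Q_\theta=\lceil8\pi B/\theta\rceil$ and $n_\theta=\lceil256\,\theta^{-2}\log(5|\Omega|)\rceil$. Let $\mathcal G_\theta$ consist of all averages of $n_\theta$ exponentials with frequencies in $\frac{2\pi}{Q_\theta}\{0,\dots,Q_\theta-1\}^d$.

Rounding the frequencies of $g$ to this grid, modulo $2\pi$, changes $g$ on $\Omega$ by at most $\pi B/Q_\theta\le\theta/8$. Now average $n_\theta$ of the rounded exponentials, drawn independently with probabilities $c_j$. By Hoeffding's inequality for the real and imaginary parts, the additional error at a given point exceeds $\theta/8$ with probability at most $4e^{-n_\theta\theta^2/256}<1/|\Omega|$. So some $g'\in\mathcal G_\theta$ is within $\theta/4$ of $g$ on all of $\Omega$.

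Let $u_\theta=\log(10J|\mathcal G_\theta|)$. Since $|\Omega|\le(2d+1)^B$ and $|\mathcal G_\theta|\le Q_\theta^{dn_\theta}$, we have

$$\theta^2u_\theta=O\big(dB\log^2(dBm)\big).$$

Next we compare level sets. Write $P$ for probability under $\mathcal D$ and $P_m$ for the empirical measure. Every fixed set $S$ satisfies

$$\mathbb E\,e^{-mP_m(S)}=\big(1-(1-e^{-1})P(S)\big)^m\le e^{-mP(S)/2}.$$

By Markov's inequality, $P_m(S)\ge P(S)/2-u/m$ except with probability $e^{-u}$. Apply this with $u=u_\theta$ to all sets $S=\{|g'|\ge3\theta/4\}$, for all $\theta$ and all $g'\in\mathcal G_\theta$. The total failure probability is at most $0.1$. For the $g'$ that approximates $g$, we have $\{|g|\ge\theta\}\subseteq S\subseteq\{|g|\ge\theta/2\}$. Hence, simultaneously for all $g$ and $\theta$,

$$P_m(|g|\ge\theta/2)\ge\tfrac12P(|g|\ge\theta)-u_\theta/m . \tag{6}$$

For $0\le y\le1$,

$$\sum_\theta\theta^2\,1[y\ge\theta/2]\le\tfrac{16}3y^2,\qquad\sum_\theta\theta^2\,1[y\ge\theta]\ge\tfrac14y^2-m^{-2}.$$

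Multiplying (6) by $\theta^2$ and summing gives

$$\frac1m\sum_\ell|g(\mathbf z_\ell)|^2\ge\frac3{128}\,\mathbb E|g|^2-O\Big(\frac{dB\log^3(dBm)}m\Big).$$

Since $3/128>1/50$, combining this with (5) proves (4). □

The net is an instance of Maurey's empirical method. Its use at several scales follows the restricted isometry proofs of Rudelson and Vershynin (2008) and Haviv and Regev (2016).

### Subquadratic Budgets

Inequality (4) is informative only when there are fewer features than sample points. To reach the quadratic threshold, we add $3m$ points on a new axis. They force the frequencies to spread over about $m$ bands in the new coordinate, and (4) then applies within each band. This multiplies the required number of features by about $m$, while only quadrupling the dataset.

Given nonzero $\mathbf z_1,\dots,\mathbf z_m\in\mathbb Z^d$, define the set of $N=4m$ distinct points

$$Y=\{(n,\mathbf 0):n\in\mathbb Z,\ -m<n\le2m\}\ \cup\ \{(\ell,\mathbf z_\ell):1\le\ell\le m\}. \tag{7}$$

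**Claim 4.** *If (4) holds for all such sums $g$, then the set (7) has $\mathrm{opt}_R^+\ge1/(2401R)$ whenever $N\le R\le m/(300\eta)$.*

*Proof.* Let $f\in\mathcal F_R^+$ and $y=f(0,\mathbf 0)$. For $|n|<m$, each vector $\pm(n,\mathbf z_\ell)$ is a difference between $(\ell,\mathbf z_\ell)$ and a point on the axis. For $0<|n|<m$, the vector $(n,\mathbf 0)$ is the difference of at least $2m$ ordered pairs on the axis. Since $f$ is even,

$$N^2L_0(f)\ge N(1-y)^2+2\sum_{\ell=1}^m\sum_{|n|<m}f(n,\mathbf z_\ell)^2+2m\sum_{0<|n|<m}f(n,\mathbf 0)^2 . \tag{8}$$

Write $f(n,\mathbf z)=\sum_jc_je^{i(\phi_jn+\mathbf w_j^\top\mathbf z)}$ with $c_j\ge0$, as in (2). Let $\psi_n=1-|n|/m$, and let $F(\phi)=\sum_{|n|<m}\psi_ne^{in\phi}\ge0$ be the Fejér kernel. For every $\phi$, the function

$$g_\phi(\mathbf z)=\sum_{|n|<m}\psi_ne^{-in\phi}f(n,\mathbf z)=\sum_jc_jF(\phi_j-\phi)\,e^{i\mathbf w_j^\top\mathbf z}$$

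has nonnegative coefficients, so (4) applies to it. Average that inequality over $\phi\in[0,2\pi]$ and use Parseval's identity on each term:

$$\frac1m\sum_\ell\sum_{|n|<m}\psi_n^2f(n,\mathbf z_\ell)^2\ge\frac{\|\mathbf c\|_2^2}{50}\sum_{|n|<m}\psi_n^2-\eta\sum_{|n|<m}\psi_n^2f(n,\mathbf 0)^2 .$$

We have $\psi_n^2\le1$ and $\sum_n\psi_n^2=(2m^2+1)/(3m)\ge2m/3$. With (2), this yields

$$\frac1m\sum_\ell\sum_{|n|<m}f(n,\mathbf z_\ell)^2+\eta\sum_{0<|n|<m}f(n,\mathbf 0)^2\ge\Big(\frac m{150R}-\eta\Big)y^2\ge\frac{m\,y^2}{300R}.$$

The assumed range of $R$ implies $\eta\le1$. Substituting into (8) and using (3),

$$L_0(f)\ge\frac{(1-y)^2}N+\frac{y^2}{2400R}\ge\frac1{N+2400R}\ge\frac1{2401R}.\qquad\square$$

In the satisfiable case, the new coordinate also separates the sample points from one another. This gives our first main result.

**Proposition 2.** *Fix $0<\delta<1/2$. There is a randomized polynomial-time map from formulas $\Phi$ to datasets of $N\ge|\Phi|$ distinct points with the following properties.*

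*(a) If $\Phi$ is satisfiable, then $\mathrm{OPT}_r\le2^{-N}$ for every $r\ge N^{1+\delta}$.*

*(b) If $\Phi$ is unsatisfiable, then with probability at least $0.9$, $\mathrm{OPT}_R^+\ge c_0/R$ for every $R$ with $N\le R\le N^{2-\delta}$.*

*Proof.* Fix an integer $\nu\ge3/\delta$ and apply Claim 2 with $\gamma=2^{-\nu}$. Put

$$t=\lceil\log_5(d_0+|\Phi|)\rceil+t_0,\qquad m=2^{\nu t},$$

where $t_0$ is a sufficiently large constant depending on $\nu$. Then $m$ is polynomial in $|\Phi|$, $\gamma^t=1/m$, and $|\Phi|\le8^t\le m^\delta$. Draw $\mathbf z_1,\dots,\mathbf z_m$ from $\mathcal D_t$, form $Y$ as in (7), and apply Claim 1 with $\kappa=2^{-N}$.

Suppose $\Phi$ is satisfiable. Write $\mathbf z^{(q)}$ for the rows of $\mathbf z$, and define the integer linear form

$$\Lambda(\mathbf z)=\sum_{q=1}^t5^{q-1}\boldsymbol\lambda^\top\mathbf z^{(q)} .$$

If $q$ is the first nonzero row of $\mathbf z_\ell$, Claim 2(a) shows that $5^q\nmid\Lambda(\mathbf z_\ell)$. In particular, $5^t\nmid\Lambda(\mathbf z_\ell)$.

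Let $Q=5^tN\le N^{1+\delta}$. Define the integer vector $\mathbf v$ by $\mathbf v^\top(n,\mathbf z)=5^tn+N\Lambda(\mathbf z)$. On integer points,

$$f^*(\mathbf x)=\frac1Q\sum_{j=0}^{Q-1}\cos\Big(\frac{2\pi j\,\mathbf v^\top\mathbf x}Q\Big)=1\big[Q\mid\mathbf v^\top\mathbf x\big]. \tag{9}$$

As $N$ is a power of two, $f^*(n,\mathbf z)=1$ requires both $N\mid n$ and $5^t\mid\Lambda(\mathbf z)$. A difference of distinct points in the same part of (7) has $0<|n|<N$. A difference of points in different parts has $\mathbf z=\pm\mathbf z_\ell$. So $f^*$ vanishes on every nonzero difference, and $L_0(f^*)=0$. Claim 1 gives (a).

Suppose $\Phi$ is unsatisfiable. Apply Claim 3 with $\eta_0=2/m$, $d=td_0\le t5^t$, and $B=4t$. With probability at least $0.9$, (4) holds with

$$\eta=O_\nu(t^55^t/m)\le8^t/(4800m),$$

by the choice of $t_0$. Thus $m/(300\eta)\ge N^2/8^t\ge N^{2-\delta}$. For $R$ in the stated range, Claims 1 and 4 give

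$$\sqrt{\mathrm{OPT}_R^+}\ge\frac1{49\sqrt R}-2^{-N}\ge\frac1{100\sqrt R}.\qquad\square$$

The two-part shape of (7) resembles the examples of Dai et al. (2019), whose difference sets contain a large interval or grid and always need quadratically many frequencies. In our construction the requirement is either almost linear or almost quadratic, depending on $\Phi$.

### Larger Budgets

The square root in Proposition 1 has a different cause. Put a fraction $1/T$ of the data on test vectors and the rest at the origin. Planted features then err only on pairs of test vectors, which have mass $1/T^2$. In the unsatisfiable case, errors are also forced on pairs containing the origin, which have mass of order at least $1/T$.

**Proposition 3.** *Fix $b\ge1$. Given $\Phi$ and integers $r\ge3$, $1\le R\le r^b$, and $1/\varepsilon\ge r$, a randomized algorithm outputs a dataset in time $\mathrm{poly}(|\Phi|,1/\varepsilon)$. With probability at least $0.9$, the following hold.*

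*(a) If $\Phi$ is satisfiable, then $\mathrm{OPT}_r\le\varepsilon$.*

*(b) If $\Phi$ is unsatisfiable, then $\mathrm{OPT}_R^+\ge c_0\sqrt{r\varepsilon}/R$.*

*For fixed $r$, the algorithm can be made deterministic.*

*Proof.* Let $t\ge1$ be the largest integer with $5^t\le2r-1$. Then $5^{t+1}\ge2r$, which gives $r\le25^t$ and $5^t-1\ge8r/25$. Apply Claim 2 with a fixed $\gamma\le25^{-b}/800$, so that $2\gamma^t\le1/(400R)$.

Let $\mathbf G$ be uniform among the $t\times t$ matrices with entries in $\{0,\dots,4\}$ that are invertible modulo $5$. Let $\mathcal D$ be the law of the integer matrix $\mathbf G\mathbf z$, where $\mathbf z\sim\mathcal D_t$ is independent of $\mathbf G$. This matrix is nonzero and has entrywise $\ell_1$ norm at most $16t^2$. Since $\langle\mathbf w,\mathbf G\mathbf z\rangle=\langle\mathbf G^\top\mathbf w,\mathbf z\rangle$, the distribution $\mathcal D$ inherits Claim 2(b).

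Choose $m=\mathrm{poly}(|\Phi|,R)$ so that Claim 3, with $\eta_0=2\gamma^t$, gives $\eta\le1/(200R)$. Put $T=\lceil8/\sqrt{r\varepsilon}\,\rceil$, so that $8\le T\le9/\sqrt{r\varepsilon}$. Let $Y$ consist of $m$ independent samples $\mathbf z_1,\dots,\mathbf z_m$ from $\mathcal D$ and $(T-1)m$ copies of the origin. Apply Claim 1 with $\kappa=\varepsilon/(100R)$.

Suppose $\Phi$ is satisfiable. On integer matrices, define

$$f^*(\mathbf z)=5^{-t}\sum_{\mathbf u\in\mathbb Z_5^t}\cos\big(2\pi\,\mathbf u^\top\mathbf z\boldsymbol\lambda/5\big)=1[\mathbf z\boldsymbol\lambda\equiv\mathbf 0\bmod5].$$

Merging $\mathbf u$ with $-\mathbf u$ leaves $(5^t+1)/2\le r$ features. By Claim 2(a) and the choice of $\mathbf G$, the vectors $\mathbf z_\ell\boldsymbol\lambda$ are independent and uniform on $\mathbb Z_5^t\setminus\{\mathbf 0\}$. Hence $f^*$ errs only on pairs of distinct sample points with $\mathbf z_\ell\boldsymbol\lambda\equiv\mathbf z_{\ell'}\boldsymbol\lambda$, and

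$$\mathbb E\,L_0(f^*)\le\frac1{T^2(5^t-1)}\le\frac{r\varepsilon}{64}\cdot\frac{25}{8r}<\frac\varepsilon{20}. \tag{10}$$

By Markov's inequality, $L_0(f^*)\le\varepsilon/2$ with probability at least $0.9$. Claim 1 gives (a).

Suppose $\Phi$ is unsatisfiable and (4) holds. Let $f\in\mathcal F_R^+$ and $y=f(\mathbf 0)$. By (2) and (4), $\frac1m\sum_\ell f(\mathbf z_\ell)^2\ge y^2/(200R)$. At least half of the ordered pairs consist of two copies of the origin, and at least a $1/T$ fraction contain exactly one. By (3),

$$L_0(f)\ge\frac{(1-y)^2}2+\frac{y^2}{200RT}\ge\frac1{201RT}\ge\frac{\sqrt{r\varepsilon}}{1809R}.$$

Write $\beta=\sqrt{r\varepsilon}/R\le1$. Since $\kappa\le\sqrt\beta/100$, Claim 1 gives $\sqrt{\mathrm{OPT}_R^+}\ge(\frac1{43}-\frac1{100})\sqrt\beta$, which proves (b).

For fixed $r$, the number $t$ is constant. Then $\mathcal D$ is the image of the uniform distribution on a set of polynomial size. List the images of all its elements in place of the sample. Inequality (5) gives (4) with $\eta=\eta_0$, and (10) holds without the expectation. □

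For example, take $r=3$ and a small constant $\varepsilon$. For all constants $A\ge1$ and $R\ge3$, it is NP-hard to find $R$ features whose loss is at most $A$ times that of the best three.

## Consequences

### The Optimal Polynomial-Time Guarantee

Fix rational numbers $a,b\ge1$, and put $\varepsilon=1/\lceil r^a\rceil$ and $R=\lfloor r^b\rfloor$. A *learner* receives $r$ and a dataset with $\mathrm{OPT}_r\le\varepsilon$. It runs in randomized time polynomial in $r$ and the size of the dataset, and returns a member of $\mathcal F_R^+$ with rational parameters. It *guarantees* a bound if, for all sufficiently large $r$ and every such dataset, its loss meets that bound with probability at least $2/3$.

**Corollary 1.** *Let $\beta=1/R$ if $b<2$, and $\beta=\sqrt{r\varepsilon}/R$ if $b>2$. Some learner guarantees loss $78\beta$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no learner guarantees loss $c_0\beta/2$.*

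*Proof.* For the upper bound, apply Markov's inequality to (1) when $b<2$, and to Proposition 1 with $M=R/\varepsilon$ when $b>2$.

Suppose a learner guarantees $c_0\beta/2$. If $b<2$, use Proposition 2 with $(1+\delta)b<2-\delta$ and $r=\lceil N^{1+\delta}\rceil$. For long formulas, $N\le R\le N^{2-\delta}$ and $2^{-N}\le\varepsilon$. If $b>2$, use Proposition 3 with $r=|\Phi|$.

Run the learner for its allotted time, and reject if its output is not a valid feature map. Otherwise, compute its loss to within $c_0\beta/8$ and accept if the result is below $3c_0\beta/4$. A satisfiable formula is accepted with probability at least $0.6$, and an unsatisfiable one with probability at most $0.1$. Repetition places satisfiability in $\mathsf{BPP}$. □

Landmarks do not remove the obstacle. Repeating every point equally often leaves $L$ unchanged, so the datasets can be made much larger than $R$. In Proposition 2 they still have at most $r$ distinct points. With $r$ landmarks, the number used by Li et al. (2019), optimal clustering has zero quantization error, and their clustered loss equals $L$. The difficulty then lies entirely in the minimization.

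### Exact Cubature Rules

Let $Y\subset\mathbb Z^d$ have $N$ elements. Call a rule with nodes $\mathbf w_j$ and weights $p_j\ge0$ *exact* for $Y$ if

$$\sum_jp_je^{i\mathbf w_j^\top(\mathbf y-\mathbf y')}=1[\mathbf y=\mathbf y']\qquad\text{for all }\mathbf y,\mathbf y'\in Y .$$

Equivalently, it reproduces the normalized $L^2$ norm of every trigonometric polynomial with frequencies in $Y$. Comparing ranks shows that at least $N$ nodes are needed. Bartel et al. (2024) show that $N^2-N+1$ always suffice. A *rank-1 lattice rule* has equal weights and nodes $2\pi j\mathbf v/Q$ for $0\le j<Q$, where $\mathbf v\in\mathbb Z^d$.

**Corollary 2.** *Fix $0<\delta<1/2$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial-time algorithm distinguishes sets $Y$ that have an exact rank-1 lattice rule with at most $N^{1+\delta}$ nodes from sets that have no exact nonnegative rule with at most $N^{2-\delta}$ nodes.*

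*Proof.* Use the set $Y$ from the proof of Proposition 2. In the satisfiable case, the nodes in (9) form an exact rank-1 lattice rule. In the unsatisfiable case, with probability at least $0.9$ we have $\mathrm{opt}_R^+>0$ for $R=\lfloor N^{2-\delta}\rfloor$. An exact rule of that size would give $\mathrm{opt}_R^+=0$ on taking real parts. □

Since $\delta$ is arbitrary, the minimum size of either kind of rule is hard to approximate within $N^{1-\delta}$. For nonnegative rules, ratio $N$ is trivial. The closest earlier complexity result that we know of is due to Kolountzakis and Matolcsi (2006), who prove NP-completeness of a difference-set problem arising from spectral sets.

## Conclusion

For the Gaussian kernel with nonnegative weights, and assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$, efficient learning of Fourier features has a threshold at a quadratic feature budget. Below it, Monte Carlo sampling is optimal in the worst case up to a constant, even when almost perfect features exist. Above it, for polynomial budgets and inverse-polynomial $\varepsilon\le1/r$, the optimal guarantee is $\Theta(\sqrt{r\varepsilon}/R)$.

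Our results do not give matching bounds for budgets between $r^{2-o(1)}$ and $16r^2$. They also do not cover signed weights, or data whose diameter is a constant multiple of the bandwidth. The last case is a natural place to look for an explanation of the empirical success of learned features.
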